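# Locally Farkas-Minkowski Systems with Uncountably Many Constraints and the Span of the Norm-Attaining Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex inequality system is locally Farkas-Minkowski when Lagrange multipliers exist for every continuous linear objective that attains its minimum. We ask whether such a system, posed in a Banach space and with an arbitrary index set, can have a duality gap for a coercive objective. A copy of $c_0$ easily produces such a gap. Our main result is that $c_0$ is not the only obstruction: there is a Banach space with separable dual and no copy of $c_0$ whose norm-attaining functionals span a meager subspace of the dual. Its unit ball is the solution set of a linear locally Farkas-Minkowski system with a finite positive gap. This space also solves a problem of Kadets, López, Martín and Werner, and it can be renormed so that no subspace of codimension two is proximinal.

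We also prove that locally Farkas-Minkowski systems have no gap for coercive continuous convex objectives in two cases: when the complexified space has the analytic Radon-Nikodým property, and when the space contains no copy of $c_0$ and the characteristic cone is a weak\* $F_\sigma$ set.

## 1 Introduction

Let $X$ be a real Banach space, and let

$$\sigma:=\{f_t(x)\le 0,\ t\in T;\ x\in C\} \tag{1.1}$$

be a system in which $C\subset X$ is closed and convex, $T$ is any set, and the functions $f_t:X\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous (lsc). As in Goberna, Jeyakumar and López [13], we suppose that the solution set $A$ is nonempty and that each $f_t$ is continuous at some point of $A$. An objective $f$ gives rise to the problems

$$(P)\quad \inf_{x\in A}f(x),\qquad\qquad (D)\quad \sup_{\lambda\in\mathbb R_+^{(T)}}\ \inf_{x\in C}\Big\{f(x)+\sum_{t\in T}\lambda_tf_t(x)\Big\},$$

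where $\mathbb R_+^{(T)}$ consists of the finitely supported nonnegative families, and terms with $\lambda_t=0$ are omitted.

Two constraint qualifications are characterized in [13]. The system is Farkas-Minkowski (FM) exactly when strong duality, $\inf(P)=\max(D)$, holds for all $f\in X^*$. It is locally Farkas-Minkowski (LFM) exactly when the same holds for those $f\in X^*$ that attain their infimum on $A$. A third property recalled there is Jeroslow's uniform duality [17], which only asks that $\inf(P)=\sup(D)$ for all continuous convex $f$. This raises a question: if every solvable problem has multipliers, can an unsolvable one have a duality gap?

A growth condition is needed, since Example 3.1 of [13] is an LFM system in $\mathbb R^2$ with a gap along an asymptote of $A$. We call $f$ a *coercive objective* if it is proper, lsc and convex, it is finite and continuous at some point of $A$, and all the sets $\{x\in A: f(x)\le c\}$ are bounded. We call $\sigma$ *gap-free* if $\inf(P)=\sup(D)$ for every coercive objective. When $A$ is bounded, a gap-free system provides uniform duality. In a reflexive space coercive objectives attain their infima, so LFM systems are gap-free. In a space containing $c_0$ they need not be (Example 2.1).

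Our first objective is to show that excluding $c_0$ does not suffice. Write $\mathrm{NA}(X)$ for the set of norm-attaining functionals on $X$. In Theorem 3.1 we construct a space $X$ with separable dual and no copy of $c_0$ for which $\operatorname{span}\mathrm{NA}(X)$ is meager in $X^*$. The supporting inequalities of its unit ball form an LFM system whose dual problem is infeasible for a generic linear objective.

To our knowledge, all earlier spaces with $\operatorname{span}\mathrm{NA}(X)\ne X^*$ contain $c_0$. The same is true of the spaces without proximinal subspaces of codimension two in [20, 21, 19]. Kadets, López, Martín and Werner [19] raised the problem of finding a space with separable dual and without $c_0$ in which $\operatorname{span}\mathrm{NA}(X)$ is weak\*-modest, the hypothesis of their renorming theorem. Corollary 3.2 solves it.

Our second objective is to prove that an LFM system is gap-free under either of the following assumptions.

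* The complexification of $X$ has the analytic Radon-Nikodým property (Theorem 4.2). Here $T$ is arbitrary.
* $X$ contains no copy of $c_0$, and the characteristic cone of $\sigma$ is a weak\* $F_\sigma$ set (Theorem 5.2). This covers the usual semi-infinite model, in which the constraints depend continuously on a compact index.

By Theorem 3.1, the $F_\sigma$ assumption cannot be removed from the second statement. We do not obtain an intrinsic description of all the spaces in which every LFM system is gap-free.

The characterizations in [13] were later extended to less regular data, for instance in [9]. Ernst and Théra [8] compared the analogous local and global conditions for two convex sets in finite dimensions. Hantoute, Kruger and López [16] remove gaps under a Slater condition by enlarging the dual problem, whereas we keep finitely supported multipliers. The closest predecessor of Section 5 is Fonf's uniform boundedness theorem for boundaries of spaces without $c_0$ [10]. That theorem concerns unit balls and increasing covers by convex sets. For uncountable $T$, however, the characteristic cone need not be a countable union of closed convex sets.

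Section 2 reduces the question to one about subgradients. Section 3 contains the construction, and Sections 4 and 5 contain the two positive results. Section 6 determines when the dual problem must also be solvable.

## 2 Preliminaries

Topological terms refer to the norm unless weak\* is specified. We write $\delta_A$, $\delta_A^*$ and $N_A$ for the indicator function, the support function and the normal cone of $A$. For a proper lsc convex function $h$, we denote by $h^*$ its conjugate, and by $\operatorname{gph}\partial h$ and $\operatorname{ran}\partial h$ the graph and the range of its subdifferential. The graph is closed. Besides Ekeland's principle and the subdifferential sum rule, we use the following facts (see [23] for the first two and [2] for the third).

**(F1)** $\operatorname{ran}\partial h$ is dense in $\operatorname{dom}h^*$.

**(F2)** The following are equivalent: $v\in\operatorname{int}\operatorname{dom}h^*$; the function $h-v$ has bounded sublevel sets; $h-v\ge r\|\cdot\|-M$ for some $r,M>0$. Moreover, $h^*$ is locally Lipschitz on $\operatorname{int}\operatorname{dom}h^*$.

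**(F3)** If $X$ contains no copy of $c_0$ and the set $F$ of all sums $\sum_{j\in J}y_j$, with $J\subset\mathbb N$ finite, is bounded, then $\sum y_j$ converges unconditionally. In particular, $y_j\to0$ and $F$ is relatively compact.

The *characteristic cone* of $\sigma$ is the convex cone

$$K:=\operatorname{cone}\Big\{\bigcup_{t\in T}\operatorname{epi}f_t^*\Big\}+\operatorname{epi}\delta_C^*.$$

By definition, $\sigma$ is FM if $K$ is weak\*-closed. It is LFM if

$$N_A(x)=N_C(x)+\operatorname{cone}\Big\{\bigcup_{f_t(x)=0}\partial f_t(x)\Big\}\quad\text{for all }x\in A.$$

For a linear system $\{u_t(x)\le\beta_t,\ t\in T\}$, with $C=X$, and the objective $f=-v$, the problem $(D)$ is Haar's dual:

$$\sup(D)=-\inf\Big\{\sum_t\lambda_t\beta_t:\ \lambda\in\mathbb R_+^{(T)},\ \sum_t\lambda_tu_t=v\Big\}. \tag{2.1}$$

Given a nonempty bounded closed convex set $A$, let $\Sigma(A):=\operatorname{ran}\partial\delta_A$ be the set of functionals that attain their supremum on $A$. The *support system* of $A$ is

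$$\{u(x)\le\delta_A^*(u),\ u\in\Sigma(A),\ \|u\|=1\}.$$

Its solution set is $A$, by (F1). It is LFM because every unit normal at a point of $A$ defines a constraint that is active there.

**Lemma 2.1** *Let $\sigma$ be LFM, let $f$ be a coercive objective, and put $h:=f+\delta_A$. For $c>h^*(0)=-\inf(P)$, consider the convex set*

$$E:=\{v\in X^*:(v,c)\in\operatorname{epi}f^*+K\}.$$

*Then there is an open set $U$ with $0\in U\subset\operatorname{dom}h^*$ and $U\cap\operatorname{ran}\partial h\subset E$. If $0\in E$, then $\sup(D)\ge-c$.*

**Proof.** By (F2), $h^*<c$ on an open neighborhood $U$ of $0$. Let $v\in U\cap\partial h(a)$. The sum rule gives $v=p+q$ with $p\in\partial f(a)$ and $q\in N_A(a)$. We have $f_t^*(u)=u(a)$ when $f_t(a)=0$ and $u\in\partial f_t(a)$, and $\delta_C^*(u)=u(a)$ when $u\in N_C(a)$. Hence the LFM property gives $(q,q(a))\in K$. Since $f^*(p)+q(a)=h^*(v)<c$, we get $v\in E$.

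If $0\in E$, write $(0,c)=(p,\alpha)+\sum_j\lambda_j(u_j,\alpha_j)+(u,\beta)$, where the sum is finite, $\lambda_j>0$, $f\ge p-\alpha$, $f_{t_j}\ge u_j-\alpha_j$, and $0\ge u-\beta$ on $C$. Adding these inequalities with their weights gives $f+\sum_j\lambda_jf_{t_j}\ge-c$ on $C$. □

**Example 2.1** Suppose that $Y\subset X$ is a closed subspace with a basis $(e_n)$ equivalent to the usual basis of $c_0$. Extend the coordinate functionals to a bounded sequence $(e_n^*)$ in $X^*$, put $v_0:=\sum 2^{-n}e_n^*$, and consider

$$\{\pm e_n^*(x)\le1,\ n\in\mathbb N;\quad u(x)\le0,\ u\in Y^\perp;\quad v_0(x)\le2\}.$$

Here $A=\{x\in Y:\sup_n|e_n^*(x)|\le1\}$. If $v\in N_A(a)$, then $v(e_n)=0$ except for the finitely many $n$ with $|e_n^*(a)|=1$, and $v(e_n)e_n^*(a)\ge0$ for those. So the system is LFM. In any representation of $v_0$ as in (2.1), the last constraint has multiplier $1$, as one sees by evaluating at $e_n$ for large $n$. Thus $\inf(P)=-1$ and $\sup(D)=-2$ for $f=-v_0$.

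## 3 A duality gap in a space without $c_0$

**Theorem 3.1** *There is a real Banach space $X$ with a normalized Schauder basis $(z_n)$ such that:*

*(i) $X$ contains no copy of $c_0$;*

*(ii) $X^*$ is separable;*

*(iii) every finite linear combination of norm-attaining functionals vanishes at infinitely many $z_n$.*

For each $k\ge1$ we build a space $X_k$ in which any $k$ points of the unit sphere can be moved in a common coordinate direction without leaving the ball. The norming set is defined recursively, as in Schlumprecht's space [22]. Condition (b) below is modeled on saturation under constraints (see [1]), and the labeling of coordinates by earlier data recalls [3].

Fix $k$. Let $c_{00}$ be the space of finitely supported real sequences, with unit vectors $e_n$ and pairing $\langle w,x\rangle=\sum_sw(s)x(s)$. We write $w<w'$ if $\max\operatorname{supp}w<\min\operatorname{supp}w'$. For an interval $I\subset\mathbb N$, the restriction of $w$ to $I$ is denoted by $Iw$.

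There are countably many $k$-tuples of vectors of $c_{00}$ with rational coordinates in $[-1,1]$. Assign to each $n\in\mathbb N$ such a tuple $(x_n^1,\dots,x_n^k)$, its *label*, so that $\operatorname{supp}x_n^i\subset[1,n-1]$ and every tuple is the label of infinitely many $n$. For $r\in\mathbb N$, say that $w\in c_{00}$ is *$r$-coherent* if

$$|x_n^i(s)-x_{n'}^i(s)|\le 1/r\qquad\text{for all }n,n'\in\operatorname{supp}w,\ i\le k,\ s\le r.$$

This property survives decreasing $r$ or shrinking the support. Each $e_n$ is $r$-coherent for all $r$.

Let $W_0:=\{0\}\cup\{\pm e_n:n\in\mathbb N\}$. Given $W_p$, put $|x|_p:=\sup_{w\in W_p}\langle w,x\rangle$. A vector

$$g=m^{-2/3}(w_1+\dots+w_m),$$

where $m\ge64$ and $w_1<\dots<w_m$ belong to $W_p\setminus\{0\}$, is called *$p$-admissible* if:

(a) $g$ is $m$-coherent;

(b) $w_l$ is $(\max\operatorname{supp}w_{l-1})$-coherent for $2\le l\le m$;

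(c) $|\langle Ig,x_n^i\rangle|\le\frac12\max\{1,|x_n^i|_p\}$ for all $n\in\operatorname{supp}g$, all $i\le k$ and all intervals $I$.

Let $W_{p+1}$ consist of $W_p$ and all vectors $Ig$, with $g$ $p$-admissible and $I$ an interval. By induction, each $W_p$ is symmetric and stable under restriction to intervals, and its elements have coordinates in $[-1,1]$. Put $W:=\bigcup_pW_p$, and let $X_k$ be the completion of $c_{00}$ under

$$\|x\|:=\sup_{w\in W}\langle w,x\rangle .$$

Then $(e_n)$ is a normalized monotone basis of $X_k$, and this formula holds on all of $X_k$.

By (a) and (b), every $w\in W\setminus W_0$ has a representation

$$w=m^{-2/3}(u_1+\dots+u_d),\qquad m\ge64,\quad d\le m,\quad u_1<\dots<u_d\ \text{ in }W\setminus\{0\}, \tag{3.1}$$

in which $w$ is $m$-coherent and $u_2,\dots,u_d$ are $(\min\operatorname{supp}w)$-coherent.

**Lemma 3.1** *If $v_1,\dots,v_k\in\mathrm{NA}(X_k)$, then $v_1(e_n)=\dots=v_k(e_n)=0$ for infinitely many $n$.*

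**Proof.** Let $v_i$ attain its norm at the unit vector $a_i$. Choose rational vectors $x^i\in c_{00}$ with $\|x^i\|\le1$ and $\|a_i-x^i\|\le1/4$. Let $n$ be any of the infinitely many integers with label $(x^1,\dots,x^k)$, and let $w\in W$.

If $w(n)=0$, then $\langle w,a_i\pm e_n/4\rangle\le1$. If $w(n)\ne0$, then $|\langle w,x^i\rangle|\le1/2$. Indeed, this value is $0$ when $w=\pm e_n$, and otherwise (c) applies. Therefore

$$\langle w,a_i\pm e_n/4\rangle\le\tfrac12+\tfrac14+\tfrac14=1.$$

Thus $\|a_i\pm e_n/4\|\le1$, which forces $v_i(e_n)=0$. □

The next lemma is the main step. Coherence makes all the labels in the support of a functional behave like a single label. Condition (c) then reduces to polynomially many restrictions, which random signs satisfy.

**Lemma 3.2** *$X_k$ contains no copy of $c_0$.*

**Proof.** Otherwise, the selection principle of [2] gives a normalized sequence $y_1<y_2<\cdots$ in $c_{00}$ equivalent to the usual basis of $c_0$. The finite sums $\sum\pm y_j$ are then uniformly bounded. We pass to subsequences without changing notation.

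*Step 1: coherent functionals.* Let $I_j$ be the smallest interval containing $\operatorname{supp}y_j$. We claim that there are $\theta>0$, integers $r_j\to\infty$ and $r_j$-coherent vectors $w_j\in W$ with

$$\operatorname{supp}w_j\subset I_j,\qquad\langle w_j,y_j\rangle\ge\theta .$$

Choose $g_j\in W$ supported in $I_j$ with $\langle g_j,y_j\rangle\ge3/4$. If infinitely many $g_j$ lie in $W_0$, take those as the $w_j$. Otherwise represent $g_j$ as in (3.1), with parameter $m_j$. If $(m_j)$ is unbounded, we may take $w_j=g_j$ and $r_j=m_j$ along a subsequence.

In the remaining case we may suppose that $m_j=m_0$ for all $j$. The terms in the representation of $g_j$ satisfy

$$\sum_{l\ge2}\langle u_l,y_j\rangle\ge\tfrac34m_0^{2/3}-1\ge1.$$

So $\langle u_l,y_j\rangle\ge1/m_0$ for some $l\ge2$. Take $w_j:=u_l$ and $r_j:=\min I_j$. This proves the claim.

*Step 2: conditions (a) and (b).* Pick $n_j\in\operatorname{supp}w_j$. We may suppose that $(x_{n_j}^i)_j$ converges coordinatewise for each $i\le k$, and that $r_j\ge\max I_{j-1}$. Fix any $m\ge64$ such that

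$$2km^3\exp(-m^{1/3}/128)<1. \tag{3.2}$$

After discarding finitely many terms, we have $r_j\ge3m$ and $|x_{n_j}^i(s)-x_{n_{j'}}^i(s)|\le1/(3m)$ for all $j,j'$, $i\le k$ and $s\le m$. Choose $p$ with $w_1,\dots,w_m\in W_p$. For any signs $\varepsilon_l$, the vector

$$g:=m^{-2/3}\sum_{l=1}^m\varepsilon_lw_l$$

satisfies (b). It satisfies (a) by the triangle inequality.

*Step 3: condition (c).* For $i\le k$ and $2\le j\le m$, let $\mu_{ij}:=\max_{l<j}|\langle w_l,x_{n_j}^i\rangle|$. We want signs such that

$$\Big|\sum_{l=\alpha}^{\beta}\varepsilon_l\langle w_l,x_{n_j}^i\rangle\Big|\le\tfrac18m^{2/3}\mu_{ij}\qquad(i\le k,\ \ 1\le\alpha\le\beta<j\le m). \tag{3.3}$$

For independent uniform signs, Hoeffding's inequality shows that each of these inequalities fails with probability at most $2\exp(-m^{1/3}/128)$. There are at most $km^3$ of them. By (3.2), we can fix signs satisfying them all.

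Let $n\in\operatorname{supp}w_j$ with $j\le m$, and put $x:=x_n^i$ and $M:=\max\{1,|x|_p\}$. The vectors $w_l$ with $l<j$ have disjoint supports in $[1,r_j]$ and coordinates in $[-1,1]$. Since $w_j$ is $r_j$-coherent,

$$\sum_{l<j}|\langle w_l,x-x_{n_j}^i\rangle|\le\sum_{s\le r_j}|x(s)-x_{n_j}^i(s)|\le1. \tag{3.4}$$

In particular, $\mu_{ij}\le2M$ if $j\ge2$.

Let $I$ be an interval, and consider $\sum_l\varepsilon_l\langle Iw_l,x\rangle$. The terms with $l>j$ vanish, because $\operatorname{supp}x\subset[1,n-1]$. The indices $l<j$ with $\operatorname{supp}w_l\subset I$ are consecutive. By (3.3) and (3.4), their total contribution has modulus at most $\frac14m^{2/3}M+1$. At most three other terms are nonzero: the one with $l=j$ and those cut by the ends of $I$. Each has modulus at most $M$, since $Iw_l\in W_p$. Hence

$$|\langle Ig,x\rangle|\le\big(\tfrac14+4m^{-2/3}\big)M\le M/2 .$$

So $g$ is $p$-admissible, and

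$$\Big\|\sum_{l=1}^m\varepsilon_ly_l\Big\|\ge\Big\langle g,\sum_{l=1}^m\varepsilon_ly_l\Big\rangle\ge\theta m^{1/3}.$$

Since $m$ can be arbitrarily large and $\theta$ does not depend on it, this is a contradiction. □

**Lemma 3.3** *$X_k^*$ is separable.*

**Proof.** Let $B$ be the weak\*-closure of $W$ in $X_k^*$. It is weak\*-compact and metrizable. Put $\rho:=\sup_{w\in B}\operatorname{dist}(w,c_{00})\le1$, the distance being taken in the dual norm.

Let $w\in B\setminus c_{00}$ be the weak\*-limit of a sequence $(g_j)$ in $W$. Eventually $g_j\notin W_0$, so $g_j$ has a representation (3.1), with parameter $m_j$. Its coordinates are bounded by $m_j^{-2/3}$ and $w\ne0$, so $(m_j)$ is bounded. Along a subsequence, $m$ and $d$ are constant and the $l$-th summand weak\*-converges to some $u_l\in B$, for each $l\le d$.

The summands have successive supports. Hence, if $u_l$ has infinite support, then $u_{l'}=0$ for $l'>l$. Thus at most one $u_l$ lies outside $c_{00}$, and $\operatorname{dist}(w,c_{00})\le m^{-2/3}\rho\le\rho/16$.

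It follows that $\rho=0$, so $B$ is norm separable. Moreover, $B$ is a boundary: it lies in the dual unit ball, and for every $x\in X_k$ some $w\in B$ satisfies $w(x)=\|x\|$. A Banach space with a norm separable boundary has a separable dual [14]. □

**Proof of Theorem 3.1.** Let $X$ be the $\ell_2$-sum of the spaces $X_k$, $k\ge1$. Interlace their bases into one sequence $(z_n)$, keeping the order within each. This is a normalized monotone basis of $X$. Lemma 3.3 gives (ii).

Suppose that $(y_j)\subset X$ is equivalent to the usual basis of $c_0$. By Lemma 3.2 and (F3), for each $k$ the components of $y_j$ in $X_k$ tend to zero. A subsequence is then a small perturbation of vectors supported on disjoint sets of summands, so it is equivalent to the usual basis of $\ell_2$. This is impossible, which proves (i).

If $v=(v^{(k)})$ attains its norm at a unit vector $x=(x^{(k)})$, then equality holds throughout

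$$v(x)\le\sum_k\|v^{(k)}\|\,\|x^{(k)}\|\le\|v\|.$$

Hence $v^{(k)}\in\mathrm{NA}(X_k)$ for every $k$. Given a linear combination of $k$ elements of $\mathrm{NA}(X)$, apply Lemma 3.1 to their components in $X_k^*$. This proves (iii). □

Let $(z_n^*)$ denote the coordinate functionals, which have norm one.

**Corollary 3.1** *In the space $X$ of Theorem 3.1, the support system of the unit ball is LFM, but its Haar dual is infeasible for a residual set of linear objectives. After one redundant inequality is added, the system remains LFM and some linear objective has $\inf(P)=-1$ and $\max(D)=-2$.*

**Proof.** The dual (2.1) is feasible only if $v\in\operatorname{span}\mathrm{NA}(X)$. This subspace is contained in the union of the closed hyperplanes $\{v:v(z_n)=0\}$, so it is meager.

Let $v_0$ be the positive multiple of $\sum2^{-n}z_n^*$ with norm one, and add the inequality $v_0(x)\le2$. Since $v_0\notin\operatorname{span}\mathrm{NA}(X)$, this inequality has multiplier $1$ in every representation of $v_0$. So the objective $-v_0$ has the stated values. □

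A linear subspace of $X^*$ is *weak\*-modest* if it meets some separable weak\*-dense operator range only at $0$. The renorming theorem of [19] states that, if $\operatorname{span}\mathrm{NA}(X)$ is weak\*-modest, then $X$ has an equivalent norm whose set of norm-attaining functionals contains no two-dimensional subspace. For such a norm, no closed subspace of finite codimension greater than one is proximinal.

**Corollary 3.2** *For the space $X$ of Theorem 3.1, $\operatorname{span}\mathrm{NA}(X)$ is weak\*-modest. Consequently, there is a Banach space with separable dual and no copy of $c_0$ that has no two-dimensional space of norm-attaining functionals and no proximinal subspace of finite codimension greater than one.*

**Proof.** We use analytic functions, as is done for $c_0$ in [19]. For $c=(c_j)_{j\ge0}\in\ell_1$, put $\varphi_c(s):=\sum_jc_js^j$ and

$$Rc:=\sum_n2^{-n}\varphi_c(2^{-n})z_n^*.$$

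The operator $R:\ell_1\to X^*$ is bounded. If $Rc\in\operatorname{span}\mathrm{NA}(X)$, then the zeros of $\varphi_c$ accumulate at $0$, so $c=0$.

If $x\in X$ is annihilated by the range of $R$, then $\sum_n2^{-n(j+1)}z_n^*(x)=0$ for all $j$. A first nonzero coordinate of $x$ would dominate this sum for large $j$, so $x=0$. Thus the range of $R$ is weak\*-dense. □

## 4 Zero duality gap for arbitrary index sets

Equip $X_{\mathbb C}:=X+iX$ with a complex norm that extends the norm of $X$ and induces the product topology. A complex Banach space has the *analytic Radon-Nikodým property* (ARNP) if bounded holomorphic maps from the unit disc into it have radial limits almost everywhere. The space $X_{\mathbb C}$ has the ARNP when $X$ has the Radon-Nikodým property or is a Banach lattice without copies of $c_0$ [5]. It also has the ARNP when $X$ is the self-adjoint part of the predual of a von Neumann algebra [15].

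A continuous real function $\psi$ is *plurisubharmonic* if $\psi(z)$ never exceeds the mean of $\psi(z+e^{i\theta}y)$ over $\theta\in[0,2\pi]$. We use the variational principle of Ghoussoub, Lindenstrauss and Maurey [11] (see also [12]):

**(F4)** Let $Z$ have the ARNP, and let $\phi$ be a bounded lsc function on a nonempty closed bounded set $S\subset Z$. For each $\varepsilon>0$ there is an $\varepsilon$-Lipschitz plurisubharmonic function $\psi$ on $Z$ such that $\phi-\psi$ has a strong minimum on $S$, that is, a minimum point to which all minimizing sequences converge.

**Theorem 4.1** *Suppose that $X_{\mathbb C}$ has the ARNP. Let $h$ be a proper lsc convex function on $X$, and let $U\subset\operatorname{dom}h^*$ be open. Then every $v\in U$ is the arithmetic mean of three points of $U\cap\operatorname{ran}\partial h$.*

**Proof.** Replacing $h$ by $h-v$, we may take $v=0$. By (F2), $h\ge2r\|\cdot\|-M$ for some $r,M>0$. Fix $\varepsilon\in(0,r]$ such that $U$ contains the closed ball of radius $\varepsilon$ about $0$. Let $\omega:=e^{2\pi i/3}$ and, for $\mathbf x\in X^3$, put

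$$H(\mathbf x):=\sum_{j=1}^3h(x_j),\qquad L\mathbf x:=\sum_{j=1}^3\omega^jx_j\in X_{\mathbb C}.$$

The map $L$ vanishes on the diagonal, and its restriction to $\{x_3=0\}$ is a real isomorphism onto $X_{\mathbb C}$. The function

$$\phi(z):=\sup_{\eta>0}\ \inf\{H(\mathbf x):\|L\mathbf x-z\|<\eta\}$$

is proper, lsc and convex, with $\phi\circ L\le H$ and $\phi\ge2r\|\cdot\|-3M$.

Fix $z_0\in\operatorname{dom}\phi$. Take $c\ge\phi(z_0)$ with $(c-3M)/2\ge\phi(z_0)+r\|z_0\|+1$, and apply (F4) on $S:=\{\phi\le c\}$, normalizing $\psi(0)=0$. Outside $S$ we have

$$\phi-\psi\ge(\phi-3M)/2\ge(\phi-\psi)(z_0)+1.$$

So $\phi-\psi$ has a strong minimum on all of $X_{\mathbb C}$, at a point $z$.

Choose $\mathbf x^n\in\operatorname{dom}H$ with $L\mathbf x^n\to z$ and $H(\mathbf x^n)\to\phi(z)$. We show that this sequence is Cauchy. Put $y_{nm}:=x_3^n-x_3^m$. Since $L(\mathbf x^n-\mathbf x^m)\to0$, we have $x_j^n-x_j^m=y_{nm}+o(1)$ for each $j$, as $n,m\to\infty$. With $s_j:=\cos(\theta-2\pi j/3)$, define

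$$x_j(\theta):=\frac{1+s_j}{2}\,x_j^n+\frac{1-s_j}{2}\,x_j^m .$$

Since $\sum_j\omega^js_j=\frac32e^{i\theta}$, we obtain, uniformly in $\theta$,

$$L\mathbf x(\theta)=z+\tfrac34e^{i\theta}y_{nm}+o(1). \tag{4.1}$$

By convexity of $h$, the mean of $\phi(L\mathbf x(\theta))$ is at most $\frac12(H(\mathbf x^n)+H(\mathbf x^m))=\phi(z)+o(1)$. By (4.1), the mean of $\psi(L\mathbf x(\theta))$ is at least $\psi(z)-o(1)$. So the mean of $(\phi-\psi)(L\mathbf x(\theta))$ tends to the minimum of $\phi-\psi$. On the other hand, $\|L\mathbf x(\theta)-z\|=\frac34\|y_{nm}\|+o(1)$ for all $\theta$. As the minimum is strong, $y_{nm}\to0$.

Thus $\mathbf x^n$ converges to some $\mathbf a$, with $L\mathbf a=z$ and $H(\mathbf a)=\phi(z)$. The point $z$ minimizes $\phi+\varepsilon\|\cdot-z\|$, so there is a real-linear functional $\ell\in\partial\phi(z)$ with $\|\ell\|\le\varepsilon$. Then

$$H(\mathbf x)\ge\phi(L\mathbf x)\ge H(\mathbf a)+\ell(L(\mathbf x-\mathbf a))\qquad(\mathbf x\in X^3).$$

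Hence $v_j(x):=\ell(\omega^jx)$ defines an element of $\partial h(a_j)$ with $\|v_j\|\le\varepsilon$, and $v_1+v_2+v_3=0$. □

In particular, when $X_{\mathbb C}$ has the ARNP, every functional is a sum of three norm-attaining ones, for every equivalent norm. Under the Radon-Nikodým property, a category argument shows that two suffice (see [18, Propositions 1.1 and 1.7]).

**Theorem 4.2** *If $X_{\mathbb C}$ has the ARNP, then every LFM system in $X$ is gap-free.*

**Proof.** In the notation of Lemma 2.1, Theorem 4.1 and the convexity of $E$ give $0\in E$. So $\sup(D)\ge-c$ for every $c>-\inf(P)$. Weak duality completes the proof. □

**Corollary 4.1** *For a Banach lattice $X$, every LFM system in $X$ is gap-free if and only if $X$ contains no copy of $c_0$.*

**Proof.** Combine [5], Theorem 4.2 and Example 2.1. □

## 5 Zero duality gap for $F_\sigma$ characteristic cones

We now assume only that $X$ contains no copy of $c_0$, and restrict the system instead. The first lemma holds in any Banach space.

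**Lemma 5.1** *Let $h$ be proper, lsc and convex, and let $(a_i,v_i)\in\operatorname{gph}\partial h$ for $i\le N$, with $v_1\in\operatorname{int}\operatorname{dom}h^*$. Let $S\subset X^*$ be a nonempty set whose $N$-fold sum $S+\dots+S$ is nowhere dense. For every $\eta>0$ there are $y\in X$ and $(a_i',v_i')\in\operatorname{gph}\partial h$ such that*

$$\|a_i'-a_i-y\|<\eta,\qquad\|v_i'-v_i\|<\eta\qquad(i\le N),$$

*and $v_i'\notin S$ for at least one $i$.*

**Proof.** Put $\Delta_i(x):=h(x)-h(a_i)-v_i(x-a_i)\ge0$. By (F2), $\Delta_1(x)\ge2r\|x-a_1\|-M$ for some $r,M>0$. Choose $w\in X^*$ with

$$\|w\|<\min\{r,\ \eta/3,\ r\eta^2/(3M)\}$$

such that $w+\sum_iv_i$ is at distance $d>0$ from $S+\dots+S$. On $X^N$ define

$$Q(\mathbf x):=\frac\eta3\max_i\|(x_i-a_i)-(x_1-a_1)\|,\qquad\Phi(\mathbf x):=\sum_i\Delta_i(x_i)+Q(\mathbf x)-w(x_1-a_1).$$

Then $\Phi(\mathbf a)=0$ and $\Phi(\mathbf x)\ge r\|x_1-a_1\|-M$. Let $0<\varepsilon<\min\{\eta/3,d/N\}$. Ekeland's principle gives a point $\mathbf a'$ with $\Phi(\mathbf a')\le0$ that minimizes $\Phi(\mathbf x)+\varepsilon\sum_i\|x_i-a_i'\|$.

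For $y:=a_1'-a_1$ we have $\|y\|\le M/r$, and so $Q(\mathbf a')\le w(y)<\eta^2/3$. This gives the first estimate.

By the sum rule, there are $v_i'\in\partial h(a_i')$ and $(q_i)\in\partial Q(\mathbf a')$ with

$$\|v_1'-v_1+q_1-w\|\le\varepsilon,\qquad\|v_i'-v_i+q_i\|\le\varepsilon\quad(i\ge2).$$

The function $Q$ is $(\eta/3)$-Lipschitz in each variable and invariant under diagonal translations. Hence $\|q_i\|\le\eta/3$ and $\sum_iq_i=0$. The second estimate follows. Finally, $\|\sum_iv_i'-\sum_iv_i-w\|<d$, so the $v_i'$ cannot all lie in $S$. □

**Theorem 5.1** *Suppose that $X$ contains no copy of $c_0$. Let $h$ be a proper lsc convex function on $X$, and let $U\subset\operatorname{dom}h^*$ be open. Every convex weak\* $F_\sigma$ set $E$ that contains $U\cap\operatorname{ran}\partial h$ contains $U$.*

The proof obtains compactness from the subset sums of a series, a device familiar from the compact variational principle in [7, Chapter V].

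**Proof.** We may suppose that $U\ne\emptyset$. If $E$ has interior points, then (F1) and convexity give $U\subset\operatorname{int}\overline E=\operatorname{int}E$. Suppose therefore that $\operatorname{int}E=\emptyset$. Write $E=\bigcup_{j\ge0}E_j$, with $(E_j)$ an increasing sequence of nonempty weak\*-compact sets. The $N$-fold sum of $E_j$ is a weak\*-compact subset of $NE$, so it is nowhere dense, for every $N$.

*Step 1: a tree.* We grow a rooted tree, adding one node at each stage. A node $\nu$ of depth $|\nu|$ carries a pair $(a_\nu,v_\nu)\in\operatorname{gph}\partial h$, a point $b_\nu\in X$, and an open ball $V_\nu$ centered at $v_\nu$ with radius at most $2^{-|\nu|}$. Let $\Omega_\nu$ be the set of $x\in X$ for which some $(a,v)\in\operatorname{gph}\partial h$ satisfies

$$v\in V_\nu,\qquad\|(a-x)-(a_\nu-b_\nu)\|<2^{-|\nu|}. \tag{5.1}$$

Taking $(a,v)=(a_\nu,v_\nu)$ shows that $\Omega_\nu$ contains the open ball of radius $2^{-|\nu|}$ about $b_\nu$.

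For the root $o$, take $b_o:=0$ and any pair in $\operatorname{gph}\partial h$ with $v_o\in U$. By (F2), we can choose $V_o$ so that $\overline{V_o}\subset U$ and $(\partial h)^{-1}(V_o)$ is bounded. Put $F_0:=\{0\}$.

At stage $j\ge0$ we have a finite tree and a finite set $F_j$ covered by its sets $\Omega_\nu$. For each $x\in F_j$, choose a node $\nu(x)$ *of maximal depth* with $x\in\Omega_{\nu(x)}$, and a pair $(a_x,v_x)$ as in (5.1). Apply Lemma 5.1 to these pairs, with $S=E_j$. The conditions (5.1) are open. So, for small $\eta$, we obtain $y_j\in X$ and pairs $(a_x',v_x')$ that satisfy (5.1) for the point $x+y_j$ and the node $\nu(x)$. Moreover, $v_{x_j}'\notin E_j$ for some $x_j\in F_j$.

Give the node $\nu:=\nu(x_j)$ a new child $\mu=\mu_j$, with $(a_\mu,v_\mu):=(a_{x_j}',v_{x_j}')$ and $b_\mu:=x_j+y_j$. If $V_\mu$ is small enough, then

$$\overline{V_\mu}\subset V_\nu\setminus E_j,\qquad\|(a_\mu-b_\mu)-(a_\nu-b_\nu)\|<2^{-|\nu|}. \tag{5.2}$$

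Put $F_{j+1}:=F_j\cup(F_j+y_j)$. This completes the stage.

*Step 2: finite branching.* By (5.2), all the balls $V_\nu$ lie in $V_o$ and the vectors $a_\nu-b_\nu$ are uniformly bounded. So $\bigcup_\nu\Omega_\nu$ is bounded. It contains $F:=\bigcup_jF_j$, the set of finite subset sums of $(y_j)$. By (F3), $F$ is relatively compact and $y_j\to0$.

Suppose that $\mu_i$ and $\mu_j$, with $i<j$, are children of the same node $\nu$. Maximality of depth at stage $j$ gives $x_j\notin\Omega_{\mu_i}$. Hence

$$\|x_j-x_i-y_i\|\ge2^{-|\nu|-1}.$$

If $\nu$ had infinitely many children, the corresponding points $x_j\in F$ would have no Cauchy subsequence. So every node has finitely many children.

*Step 3: an infinite branch.* By König's lemma, the tree has an infinite branch $(\nu_n)$. By (5.2), $v_{\nu_n}$ converges to some $v\in\bigcap_n\overline{V_{\nu_n}}$. This point lies in $U$ and outside infinitely many $E_j$, so $v\notin E$.

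Again by (5.2), $a_{\nu_n}-b_{\nu_n}$ converges. Since $b_{\nu_n}\in F$, a subsequence of $(a_{\nu_n})$ converges to some $a$. The graph of $\partial h$ is closed, so $v\in U\cap\partial h(a)\subset E$, a contradiction. □

Unlike Fonf's theorem [10], this result does not extend to arbitrary boundaries. The set $\{-1,1\}^{\mathbb N}$ is a weak\*-compact boundary for $\ell_1$, and its span is a proper weak\* $F_\sigma$ subspace of $\ell_\infty$.

**Theorem 5.2** *For a Banach space $X$, the following statements are equivalent:*

*(i) $X$ contains no copy of $c_0$.*

*(ii) Every LFM system in $X$ whose characteristic cone is a weak\* $F_\sigma$ set is gap-free.*

*(iii) Every LFM system in $X$ for which $T$ is a $\sigma$-compact space and $t\mapsto f_t(x)$ is upper semicontinuous for each $x\in X$ is gap-free.*

**Proof.** In a dual Banach space, the weak\* $F_\sigma$ sets are exactly the weak\* $\sigma$-compact sets. This class is stable under finite sums and under the formation of convex conical hulls.

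[(i) ⇒ (ii)] The set $E$ of Lemma 2.1 is a weak\* $F_\sigma$ set, so $0\in E$ by Theorem 5.1. Conclude as in Theorem 4.2.

[(ii) ⇒ (iii)] Let $T$ be the increasing union of compact sets $T_n$. By upper semicontinuity, the set

$$\{(t,v,r):\ t\in T_n,\ \|v\|\le n,\ |r|\le n,\ v(x)-r\le f_t(x)\ \text{for all }x\in X\}$$

is compact when $X^*$ carries the weak\* topology. Projecting these sets shows that $\bigcup_t\operatorname{epi}f_t^*$ is weak\* $\sigma$-compact. Hence so is $K$.

[(iii) ⇒ (i)] The system of Example 2.1 depends continuously on an index ranging over the topological sum of a countable discrete space and $Y^\perp$ with its weak\* topology. This index space is $\sigma$-compact. □

## 6 Solvability of the dual problem

The results of Sections 4 and 5 concern optimal values. The following consequence of classical attainment theorems shows that dual solvability requires more of the space.

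**Proposition 6.1** *Consider the LFM systems with bounded solution set in a Banach space $X$.*

*(i) All of them are FM if and only if $X$ is reflexive.*

*(ii) Each of them has strong duality for a residual set of objectives in $X^*$ if and only if $X$ has the Radon-Nikodým property.*

**Proof.** By [13, Theorem 5.1], strong duality holds for $-v$ whenever $v\in\Sigma(A)$. The set $\Sigma(A)$ is all of $X^*$ if $X$ is reflexive, and it is residual if $X$ has the Radon-Nikodým property [4]. Together with [13, Theorem 4.1], this proves both "if" parts.

If $X$ is not reflexive, James' theorem gives a separable bounded closed convex set $A_0$ with $\Sigma(A_0)\ne X^*$. If $X$ fails the Radon-Nikodým property, the Bourgain-Stegall theorem [4, Section 3.5] gives such a set with $\Sigma(A_0)$ meager.

In either case, we add a compact ellipsoid, as in [6]. Let $Y$ be the closed span of $A_0$, let $(y_n)$ be dense in its unit ball, and put

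$$Q:=\Big\{\sum_n2^{-n}s_ny_n:\sum_ns_n^2\le1\Big\},\qquad A:=A_0+Q.$$

Then $A$ is closed, $\Sigma(A)=\Sigma(A_0)$, and $\delta_Q^*(v)$ is the $\ell_2$-norm of $(2^{-n}v(y_n))$.

Suppose that the support system of $A$ has strong duality for $-v$. Then $v=\sum_i\lambda_iu_i$, a finite sum with $\lambda_i>0$, $u_i\in\Sigma(A_0)$ and $\sum_i\lambda_i\delta_A^*(u_i)=\delta_A^*(v)$. Both summands of $\delta_A^*=\delta_{A_0}^*+\delta_Q^*$ are sublinear, so $\sum_i\lambda_i\delta_Q^*(u_i)=\delta_Q^*(v)$.

By the equality case of the triangle inequality in $\ell_2$, the restriction $v|_Y$ is zero or a positive multiple of some $u_i|_Y$. Thus $v\in\Sigma(A_0)$, which proves both "only if" parts. □
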